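# Second-order exact adaptation in pointwise density estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A density is estimated at one point, given that it lies in a Sobolev class $W(\beta,p,L)$ or in a Fourier–Lebesgue class $M(\beta,p,L)$. Butucea found the adaptive rates when $\beta$ is an unknown element of a discrete set. Here the type of the class and all three parameters are unknown. We determine the adaptive risk up to a relative error $O((\log n)^{-1/2-c})$, $c>0$. This gives the exact constant and a negative second-order term of relative size $\sqrt{\log\log n/\log n}$. One estimator attains both terms on all the classes.

Keywords: density estimation, adaptation, exact constants, second-order asymptotics, Sobolev classes

## 1 Introduction

### 1.1 Adaptivity

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R$. The target is $f(x_0)$, and by translation we take $x_0=0$. For a fixed $q\ge1$, the **risk** of an estimator $\hat f$ and its **maximal risk** on a set $\mathcal H$ are
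$$R_n(\hat f,f)=\big(E_f|\hat f-f(0)|^q\big)^{1/q},\qquad R_n(\hat f,\mathcal H)=\sup_{f\in\mathcal H}R_n(\hat f,f).$$

Let $\mathcal Fg(t)=\int g(x)e^{-itx}dx$, $1<p<\infty$ and $1/p+1/p'=1$. A parameter $\theta=(H,\beta,p)$ is of one of two types:

- $H=W$: $\beta\ge1$ is an integer, $\mathcal Dg=g^{(\beta)}$ is the weak derivative, and $s=\beta-1/p$;
- $H=M$: $\beta>1/p'$ is real, $\mathcal Dg(t)=|t|^\beta\mathcal Fg(t)$, and $s=\beta-1/p'$.

In both cases put
$$\rho(g)=\|\mathcal Dg\|_p,\qquad r=\frac{2s}{2s+1},\qquad H(\beta,p,L)=\Big\{f\ge0:\ \int f=1,\ \rho(f)\le L\Big\}.$$
We always use the continuous version of $f$. Note that $\rho(g(\cdot/h))=h^{-s}\rho(g)$.

The minimax rate on $H(\beta,p,L)$ is $n^{-r/2}$. Butucea [4, Theorem 2.4] proved that the adaptive rate is $(\log n/n)^{r/2}$, with no logarithm on the smoothest class. In that theorem $H$, $p$ and $L$ are given, $p\ge2$ if $H=M$, and $\beta$ lies in a grid subject to spacing and growth conditions.

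We remove these restrictions and compute the risk itself. For instance, when no upper bound on the smoothness is available, the adaptive risk on $H(\beta,p,L)$, in the sense of Theorem 2.2, is
$$C^*_\theta\,L^{\frac1{s+1}}\,n^{-r/2}\left(\sqrt{\frac{q\log n}{2s+1}}-\sqrt{\log\log n}+o(1)\right)^{r},$$
where $C^*_\theta$ is given in (2.4).

### 1.2 Previous results

The logarithmic cost of pointwise adaptation was discovered by Lepskii [11]; see also Brown and Low [3]. Cai and Low [6] describe it, up to constant factors, for convex classes in Gaussian models. Recent adaptive rates for densities on general domains are due to Bertin and Klutchnikoff [1].

In Gaussian white noise, exact constants were obtained by Lepski and Spokoiny [12] for Hölder classes and by Tsybakov [14] for $\mathbb L_2$ Sobolev classes. Klemelä and Tsybakov [10] treated general scales of classes through optimal recovery. For densities, Butucea [5] found the exact constant when $p=2$ and $\beta$ lies in a grid, with a normalization that depends on $f(x_0)$.

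The papers [5] and [10] are the closest to ours. They determine the risk up to a factor $1+o(1)$, and we know of no second-order result for pointwise adaptation in either model. At first order, our results go beyond [5] by covering every $p$, with $H$ and $p$ unknown, and by giving the constant for the plain maximal risk used in [4].

Several ingredients are borrowed. Kernels come from optimal recovery, as in [8] and [10]. Scales are compared as in [11], and increments are thresholded as in [7]. The lower bound is a two-point argument in the manner of [3] and [14]. Our second-order term is analogous to the one for a sparse normal mean (Johnstone [9]), a problem related to estimation subject to doing well at a point (Bickel [2]). The new difficulty is to obtain this gain on a continuum of non-nested classes at once. The averaging step (2.6) serves that purpose.

## 2 Results

Fix $s_1>0$. Let $s_*\in[s_1,\infty]$ be the largest smoothness under consideration. It may depend on $n$, and $s_*=\infty$ means that there is no bound. Put
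$$\Lambda=\log n,\qquad\kappa=\frac1{2s_*+1},\qquad\varphi_n=n^{-(1-\kappa)/2},\qquad\tau=\sqrt{q\Big(\frac1{2s+1}-\kappa\Big)\Lambda}.$$
Thus $\varphi_n$ is the minimax rate at smoothness $s_*$. We also use
$$m=\lceil\Lambda^{1/4}\rceil,\qquad b=\lceil(\log\Lambda)^2\rceil,\qquad G=e^b .$$
Every power of $\Lambda$ is $o(G^c)$, and every power of $G$ is $o(e^{cm})$, for each $c>0$. These two facts are used throughout.

The exact results are uniform under the following condition.

**Assumption (C).** The pair $(\theta,L)$ ranges over a compact set of admissible values, with $L>0$, on which $1/(2s+1)-\kappa\ge c_0>0$.

The estimator does not depend on this set. Define
$$A=\sup\{g(0):\|g\|_2\le1,\ \rho(g)\le1\},\qquad A_+=\sup\{f(0):f\in H(\beta,p,1)\}.$$
By translation and scaling, these are the best constants in
$$\|g\|_\infty\le A\|g\|_2^r\rho(g)^{1-r},\qquad\|f\|_\infty\le A_+\rho(f)^{1/(s+1)},\tag{2.1}$$
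for real functions $g$ and densities $f$. With $\Phi$ the standard normal distribution function, let
$$\mu_n=\max_{x<\tau}\,(\tau-x)\Phi(x)^{1/(rq)}.\tag{2.2}$$
Lemma 3.6 shows that
$$\mu_n=\tau-\sqrt{\log\log n}+O\big((\log\log n)^{-1/2}\big).\tag{2.3}$$
The local and global normalizations are
$$\psi_n(a,\ell)=A\,\ell^{1-r}\big(\mu_n\sqrt{a/n}\big)^r,\qquad\psi_n^*=C^*_\theta L^{\frac1{s+1}}\big(\mu_n/\sqrt n\big)^r,$$
where
$$C^*_\theta=A\,A_+^{r/2}\Big[\big(1-\tfrac r2\big)\big(\tfrac r2\big)^{\frac s{s+1}}\Big]^{\frac{1-r}p}.\tag{2.4}$$

For $H=M$, Lemma 3.2 gives, in terms of the Beta function,
$$A=\frac{(I/2\pi)^{1-r/2}}{r^{r/2}\,((1-r)I)^{(1-r)/p}},\qquad I=2\,\mathrm B\Big(\frac s\beta,\,1+\frac1{p\beta}\Big).\tag{2.5}$$
For $H=W$ and $\beta=1$, the inequalities of Sz.-Nagy [13] give $A=(s+\frac12)^{1/(2s+1)}$ and $A_+=(\frac{s+1}2)^{1/(s+1)}$. The remaining constants are left in variational form.

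### 2.1 The adaptive procedure

Write $\Psi_h(x)=h^{-1}\Psi(x/h)$ for the dilation of a kernel. Fix $V$ such that $\mathcal FV$ is smooth and even, takes values in $[0,1]$, equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put $\Psi^0=V-V_e$ and $h_j=n^{-\kappa}e^{-j}$. Let $J$ be the largest integer with $nh_J\ge e^{\sqrt\Lambda}$. Define
$$T_j(\Psi)=\frac1n\sum_{i=1}^n\Psi_{h_j}(X_i),\qquad\hat v_j(\Psi)^2=\frac1{n^2}\sum_{i=1}^n\Psi_{h_j}(X_i)^2+\frac{\Lambda^{-4}}{nh_j}.$$
Lemma 3.3 provides a finite set $\mathcal K_n$ of kernels, which depends only on $n$ and contains $\Psi^0$. The estimator is built in three steps.

*Detection with high thresholds.* Let $t_j=\sqrt{q(j+2m)}$. Let $\hat\jmath$ be the largest $j\in(m,J]$ such that
$$|T_j(\Psi)|>t_j\hat v_j(\Psi)\quad\text{for some }\Psi\in\mathcal K_n,$$
and let $\hat\jmath=m$ if there is none.

*Estimation with low thresholds.* With $\lambda_j=16\sqrt{q\,(j\wedge m)}$, put
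$$\tilde d_j=T_j(\Psi^0)\,\mathbf 1\{|T_j(\Psi^0)|>\lambda_j\hat v_j(\Psi^0)\},\qquad S_i=T_0(V)+\sum_{j=1}^{i\wedge J}\tilde d_j .$$

*Averaging.* With $z=e^{-1/\sqrt m}$, set
$$f_n^*=\sum_{i=0}^m w_iS_{\hat\jmath+i},\qquad w_i=\frac{(1-z)z^i}{1-z^{m+1}}.\tag{2.6}$$

Only $q$ and $s_*$ enter the construction. The tuning sequences are chosen for the asymptotic analysis, not for practical use.

### 2.2 Statement of results

All statements hold for $n$ large enough. The letters $C,c$ denote positive constants that may change from line to line. They, and the threshold on $n$, are uniform over the stated range of parameters and densities.

Let $\mathcal B_n$ be the set of densities whose Fourier transform vanishes outside $[-G,G]$.

**Theorem 2.1** *Fix $L>0$. For all $\theta$ with $s_1\le s\le s_*$,*
$$R_n\big(f_n^*,H(\beta,p,L)\big)\le C\Big(\frac{1+\tau^2}n\Big)^{r/2},$$
*where $C$ depends only on $q,s_1,L$. Moreover, $R_n(f_n^*,\mathcal B_n)\le G^2\varphi_n$.*

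Since $\tau^2\le q\log n$, with $\tau=0$ at $s=s_*$, this contains the upper bound of [4], with no condition on the set of smoothness values.

Let $\mathcal A_n$ be the set of estimators with $R_n(\hat f,\mathcal B_n)\le e^m\varphi_n$. It contains $f_n^*$. The requirement is mild, because $\mathcal B_n\subset H(\beta,p,\rho(V)G^{s+1})$ for every $\theta$. Thus, for fixed finite $s_*$, it holds whenever the risk on a family of classes of smoothness $s_*$ and radii $L\ge1$ is at most $\varphi_n$ times a power of $L\log n$.

The next theorem is the main result.

**Theorem 2.2** *Under Assumption (C), both*
$$R_n\big(f_n^*,H(\beta,p,L)\big)\qquad\text{and}\qquad\inf_{\hat f\in\mathcal A_n}R_n\big(\hat f,H(\beta,p,L)\big)$$
*equal $\psi_n^*\,(1+O(\Lambda^{-1/2-c}))$. Moreover, for every $N\ge m$ and every estimator $\hat f$,*
$$R_n(\hat f,\mathcal B_n)\le e^N\varphi_n\quad\Longrightarrow\quad R_n\big(\hat f,H(\beta,p,L)\big)\ge\psi_n^*\,(1-CN/\Lambda).\tag{2.7}$$

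By (2.7), lowering the constant $C_\theta^*$ on one class costs a power of $n$ on $\mathcal B_n$. Even replacing $\mu_n$ by $\mu_n-\varepsilon$, for fixed $\varepsilon>0$, costs a factor $\exp(c\varepsilon\sqrt{\log n})$.

Theorem 2.2 follows from a local result. Let $I_n=[-G^{-2},G^{-2}]$ if $H=W$, and $I_n=\{|t|>G\}$ if $H=M$. The part of the seminorm that produces bias at $0$ is
$$\ell_n(f)=\|\mathbf 1_{I_n}\mathcal Df\|_p .$$

**Theorem 2.3** *Suppose Assumption (C) holds. Fix $\ell_0>0$ and let $\ell_0\le\ell\le L$.*

*(i) If $f\in H(\beta,p,L)$, $\ell_n(f)\le\ell$ and $a=\max(f(0),\Lambda^{-2})$, then*
$$R_n(f_n^*,f)\le\psi_n(a,\ell)\,(1+C\Lambda^{-1/2-c}).$$

*(ii) Let $f_0\in\mathcal B_n$, $a=f_0(0)\ge\Lambda^{-2}$, $\rho(f_0)^p+\ell^p\le L^p$ and $N\ge m$. There is $f_1\in H(\beta,p,L)$, with $\ell_n(f_1)\le\ell$ and $\|f_1-f_0\|_\infty\le n^{-c}$, such that for every estimator*
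$$R_n(\hat f,f_0)\le e^N\varphi_n\quad\Longrightarrow\quad R_n(\hat f,f_1)\ge\psi_n(a,\ell)\,(1-CN/\Lambda).$$

Two further consequences do not involve $\mathcal B_n$. The first uses a normalization of the kind in [5].

**Corollary 2.4** *Suppose Assumption (C) holds.*

*(i) Let $\bar R_n(\hat f)$ be the supremum of $R_n(\hat f,f)/\psi_n(f(0),L)$ over $f\in H(\beta,p,L)$ with $f(0)\ge\Lambda^{-2}$. Then $\bar R_n(f_n^*)\le1+C\Lambda^{-1/2-c}$. Conversely, $\bar R_n(\hat f)\ge1-C\Lambda^{-3/4}$ for every estimator whose maximal risk is at most $e^m\varphi_n$ on some class $H'(\beta',p',L)$.*

*(ii) Fix $s_*,\theta,L$. Suppose that $R_n(\hat f_n,f)\le n^{o(1)}\varphi_n$ for each fixed density with compactly supported Fourier transform. Then $\liminf_n R_n(\hat f_n,H(\beta,p,L))/\psi_n^*\ge1$.*

The hypothesis of (ii) holds for any estimator that attains the adaptive rate on each fixed class with $s<s_*$.

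Section 3 proves Theorems 2.1 and 2.3(i), and Section 4 proves Theorem 2.3(ii). Theorem 2.2 and the corollary are deduced in Section 5.

## 3 Upper bounds

### 3.1 Auxiliary results

**Lemma 3.1** *Let $s\ge s_1$ and $g\in\mathbb L_1\cup\mathbb L_2$. Then, for all $h>0$,*
$$\|g-V_h*g\|_\infty\le C(s_1)\,\rho(g)h^s .$$
*If $f\in H(\beta,p,L)$, then $\|f\|_\infty\le C$ and $|f(x)-f(0)|\le C|x|^c$, with $c\le1$ and constants depending only on $s_1,L$.*

**Proof.** By scaling, take $h=1$. For $H=M$, Hölder's inequality gives
$$\int_{|t|>2}|\mathcal Fg|\le\big(2/(sp')\big)^{1/p'}\rho(g)\le\max(1,2/s_1)\,\rho(g).$$

For $H=W$, we have $g-V*g=U*g^{(\beta)}$, where $\mathcal FU=(1-\mathcal FV)/(it)^\beta$. The $\mathbb L_2$ norms of $\mathcal FU$ and its derivative are bounded uniformly in $\beta$, so $\|U\|_1\le C$. Also $\|U\|_\infty\le C$: for $\beta\ge2$ use $\|\mathcal FU\|_1\le C$, and for $\beta=1$ use $U(x)=\mathbf 1_{x>0}-\int_{-\infty}^xV$. Hence $\|U\|_{p'}\le C$, and the first claim follows.

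For a density, $\|V*f\|_\infty\le C$ and $\|(V_h*f)'\|_\infty\le Ch^{-2}$. Thus $f$ is bounded and $|f(x)-f(0)|\le Ch^s+C|x|h^{-2}$. For $|x|\le1$, take $h=|x|^{1/3}$. □

In particular $A$ and $A_+$ are bounded on compact sets of parameters. Testing with a Gaussian shows that they are also bounded away from zero there.

**Lemma 3.2** *The supremum defining $A$ is attained at some $g^*$. With $K=rAg^*$, there is $u$ such that $\|K\|_2=rA$, $\|u\|_{p'}\le(1-r)A$, and*
$$g(0)=\int Kg+\int u\,\mathcal Dg\tag{3.1}$$
*for all real $g\in\mathbb L_2$ with $\rho(g)<\infty$. For $H=M$, formula (2.5) holds and $\mathcal FK(t)=\omega(\alpha t)$, where $\alpha>0$ is continuous in $\theta$ and $\omega(t)\in(0,1]$ solves*
$$\omega+|t|^{p\beta}\omega^{p-1}=1 .$$

**Proof.** Let $H=W$. The pairs $(g,g^{(\beta)})$ form a closed subspace of the reflexive space $\mathbb L_2\times\mathbb L_p$. By (2.1), on this subspace
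$$|g(0)|\le rA\|g\|_2+(1-r)A\rho(g).$$
So $g^*$ exists, and the Hahn–Banach theorem gives (3.1) for some $K,u$ with $\|K\|_2\le rA$ and $\|u\|_{p'}\le(1-r)A$. Taking $g=g^*$ yields $\int Kg^*\ge rA$. This forces $K=rAg^*$ and $\|g^*\|_2=1$.

Let $H=M$. On $t>0$, the inverse function of $\omega$ is $t(y)=y^{s/\beta-1}(1-y)^{1/(p\beta)}$. Therefore
$$\int\omega=2\int_0^1t(y)\,dy=I,\qquad\int\omega^2=4\int_0^1y\,t(y)\,dy=rI,$$
and $\int|t|^{p\beta}\omega^p=\int\omega(1-\omega)=(1-r)I$. By Fourier inversion, (3.1) holds with
$$K=\mathcal F^{-1}\omega,\qquad u=\frac{1-\omega}{2\pi|t|^\beta}=\frac{(|t|^\beta\omega)^{p-1}}{2\pi}.$$
Here $K(0)=I/2\pi$, and
$$\|K\|_2^2=rK(0),\qquad\|u\|_{p'}\,\rho(K)=(1-r)K(0).\tag{3.2}$$
By (3.1), (3.2) and Hölder's inequality, $K$ maximizes $g(0)$ subject to $\|g\|_2\le\|K\|_2$ and $\rho(g)\le\rho(K)$. By scaling it gives equality in (2.1), which proves (2.5).

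The relations (3.2) are preserved by dilation. Dilate $K$ so that $\|K\|_2=rA$. Then $K(0)=rA^2$, $\rho(K)=rA$ and $\|u\|_{p'}=(1-r)A$, as required. □

By (2.1), $\|K\|_\infty\le rA^2$. We shall also use the elementary inequality
$$\max_{j<\beta}\sup_E|w^{(j)}|\le C_\beta\int_E\big(|w|+|w^{(\beta)}|\big),\tag{3.3}$$
valid for integer $\beta$ and any open interval $E$ of length one.

**Lemma 3.3** *There is a set $\mathcal K_n\ni\Psi^0$ of at most $CG^5$ real functions, depending only on $n$, with the following properties.*

*(a) Each $\Psi\in\mathcal K_n$ satisfies $\|\Psi\|_\infty+\|x\Psi\|_2\le G^2$, and $\mathcal F\Psi=0$ on $[-2/G,2/G]$.*

*(b) For $\theta$ in a compact set and $\eta\in[1,e]$, there is $\Psi\in\mathcal K_n$ with $\|\Psi\|_2\le rA\eta^{-1/2}+CG^{-c}$ such that*
$$\Big|f(0)-V_{Gh}*f(0)-\int\Psi_hf\Big|\le h^s\big[(1-r)A\eta^s\ell_n(f)+CG^{-c}\rho(f)\big]$$
*for all $h\le G^{-3}$ and all densities $f$ with $\rho(f)<\infty$.*

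**Proof.** *Step 1: nearby parameters.* To each $\theta_0$ we attach a kernel $\bar K$, depending only on $\theta_0$ and $n$. We show that it has the following property. If $\theta$ lies in the compact set, is of the same type as $\theta_0$, and is within $2/G$ of it, then (3.1) holds at $\theta$ for a pair $(\bar K,\bar u)$ with
$$\|\bar K\|_2\le rA+CG^{-c},\qquad\|\bar u\|_{p'}\le(1-r)A+CG^{-c}.\tag{3.4}$$
In this step the subscript $0$ refers to $\theta_0$.

For $H=M$, take $\bar K=K_0$ and $\bar u=(1-\mathcal FK_0)/(2\pi|t|^\beta)$. We have $0\le1-\mathcal FK_0\le\min(1,C|t|^{p_0\beta_0})$. Near $\theta_0$, both $p_0\beta_0-\beta$ and $\beta p'-1$ are bounded away from zero. Hence $\int|\bar u|^{p'}$ has bounded derivatives in $(\beta,p)$ there. Since $A$ is smooth in $\theta$ by (2.5), we obtain (3.4).

For $H=W$ we have $\beta=\beta_0$. By (3.1), $u_0^{(\beta)}=(-1)^{\beta+1}K_0$ away from the origin. By (3.3), $u_0,\dots,u_0^{(\beta-1)}$ are bounded on both half-lines. Let $\chi$ be a fixed smooth function with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ near $0$.

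For smooth $g$, apply (3.1) at $\theta_0$ to $g\chi(\cdot/\sqrt G)$. Expand by Leibniz' rule, and integrate by parts in the terms that contain a derivative of $\chi$. This gives (3.1) with
$$\bar u=u_0\chi(\cdot/\sqrt G),\qquad\bar K=K_0\chi(\cdot/\sqrt G)+O(G^{-1/2})\mathbf 1_{[-\sqrt G,\sqrt G]}.$$
Both functions are bounded and compactly supported. By mollification, the identity extends to all $g$ with locally integrable $g^{(\beta)}$.

Clearly $\|\bar K\|_2\le r_0A_0+CG^{-1/4}$. Since $\bar u$ is bounded, $|\bar u|^{p'}\le|\bar u|^{p_0'}+C/G$. Integrating over its support gives $\|\bar u\|_{p'}\le(1-r_0)A_0+CG^{-1/2}$. Applying the identity to $g^*$ yields $A\le A_0+CG^{-1/4}$. Exchanging $\theta$ and $\theta_0$ gives the reverse inequality, and (3.4) follows.

*Step 2: the set $\mathcal K_n$.* Consider the functions
$$\Psi=\bar K_{\eta_0}-V_G*\bar K_{\eta_0}.$$
Here $\eta_0\in[1,3]\cap G^{-1}\mathbb N$, and $\theta_0$ is admissible with $\beta_0,p_0\le G$, $p_0\in G^{-1}\mathbb N$, and also $\beta_0\in G^{-1}\mathbb N$ if $H=M$. Let $\mathcal K_n$ consist of $\Psi^0$ and those of these functions that satisfy (a).

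We have $\mathcal F\Psi(t)=(1-\mathcal FV(Gt))\mathcal F\bar K(\eta_0t)$. This gives the spectral condition and $\|\Psi\|_2\le\eta_0^{-1/2}\|\bar K\|_2$.

For $\theta_0$ in a compact set, $\|\Psi\|_\infty\le C$ and $\|x\Psi\|_2\le CG$, so these functions are all retained. For $H=W$, the last bound follows from the support of $\bar K$ and from $\|xV_G\|_1\le CG$. For $H=M$, logarithmic differentiation of the equation for $\omega$ gives $|t\omega'(t)|\le p\beta$, whence $\|(\mathcal F\Psi)'\|_2\le C\sqrt G$.

*Step 3: proof of (b).* Choose $(\theta_0,\eta_0)$ nearest to $(\theta,\eta)$. Dilating $\bar K$ by $\eta_0$ preserves (3.1), with $\|\bar u\|_{p'}$ multiplied by $\eta_0^s$. Put $g=f(h\,\cdot)$, so that $\rho(g)=h^s\rho(f)$, and apply the dilated identity to $g-V_G*g$. The left side in (b) then equals $|\int\bar u\,\mathcal D(g-V_G*g)|$.

For $H=M$, $|\mathcal D(g-V_G*g)|\le|\mathcal Dg|\mathbf 1_{|t|>2/G}$, and the $\mathbb L_p$ norm of the latter is at most $h^s\ell_n(f)$.

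For $H=W$, the $\mathbb L_p$ norm of $g^{(\beta)}$ on the support of $\bar u$ is at most $h^s\ell_n(f)$. The remaining term is at most
$$\|\bar u\|_1\|V_G\|_{p'}\,\rho(g)\le CG^{1/(2p)}G^{-1/p}\rho(g).$$
In both cases (3.4) completes the proof. □

We turn to the stochastic terms. Put $Z_j(\Psi)=T_j(\Psi)-E_fT_j(\Psi)$ and $v_j(\Psi)^2=E_f\hat v_j(\Psi)^2$. Let $\Omega$ be the event that
$$|\hat v_j(\Psi)/v_j(\Psi)-1|\le1/\Lambda\quad\text{and}\quad|Z_j(\Psi)|\le\Lambda v_j(\Psi)$$
for all $0\le j\le J$ and $\Psi\in\mathcal K_n\cup\{V\}$.

**Lemma 3.4** *For every density $f$, all such $j,\Psi$, and $0\le x\le\Lambda$,*
$$P_f\big(|Z_j(\Psi)|\ge xv_j(\Psi)\big)\le3e^{-x^2/2}.\tag{3.5}$$
*Moreover, $P_f(\Omega^c)\le e^{-\Lambda^2/3}$.*

**Proof.** We have $\operatorname{Var}T_j(\Psi)\le v_j(\Psi)^2$ and
$$\frac{\|\Psi_{h_j}\|_\infty}{nv_j(\Psi)}\le\frac{G^2\Lambda^2}{\sqrt{nh_j}}\le\zeta:=e^{-\sqrt\Lambda/3}.\tag{3.6}$$
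Bernstein's inequality bounds the probability in (3.5) by $2\exp(-x^2/(2+2\zeta x))$, which gives (3.5). Applied to the variables $\Psi_{h_j}(X_i)^2$, it gives
$$P_f\big(|\hat v_j(\Psi)^2/v_j(\Psi)^2-1|>1/\Lambda\big)\le2\exp\big(-1/(3\zeta^2\Lambda^2)\big).$$
A union bound over at most $C\Lambda G^5$ pairs finishes the proof. □

We always have $|f_n^*|\le Cn$, and all densities considered below are bounded by $G$. Hence $\Omega^c$ contributes $o(1/n)$ to the risk of $f_n^*$, and we omit it from now on. Write
$$B_j=f(0)-V_{h_j}*f(0),\qquad d_j=E_fT_j(\Psi^0)=B_{j-1}-B_j,\qquad v_j=v_j(\Psi^0).$$

**Lemma 3.5** *Let $\|f\|_\infty\le F$ with $1\le F\le G$, and put $\sigma_j=\sqrt{F/(nh_j)}$. Suppose that $0\le k\le J$ and $\|f-V_{h_k}*f\|_\infty\le\Lambda\sigma_k$. There is a random variable $Y\ge0$ with*
$$(E_fY^q)^{1/q}\le C(\sigma_0+e^{-m}\sigma_k)$$
*such that, on $\Omega$ and for $\hat\jmath\le i\le\hat\jmath+m$,*
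$$|S_i-f(0)|\le|B_{i\wedge J}|+9\sum_{j=1}^J\min(|d_j|,\lambda_jv_j)+Y,\tag{3.7}$$
$$|S_i-f(0)|\le|B_{i'}|+C\sum_{j=1}^{i'}\sqrt j\,v_j+Y\qquad\text{if }i\le i'\le k.\tag{3.8}$$

**Proof.** Let $Z_j=Z_j(\Psi^0)$ and $y_j=|Z_j|\mathbf 1\{|Z_j|>\lambda_jv_j/4\}\mathbf 1_\Omega$, with $y_j=0$ for $j>J$.

On $\Omega$ we have $|\tilde d_j-d_j|\le|Z_j|+2\lambda_jv_j$. Also $\tilde d_j=0$ if both $|Z_j|$ and $|d_j|$ are at most $\lambda_jv_j/4$. Therefore
$$|\tilde d_j-d_j|\le9\min(|d_j|,\lambda_jv_j)+9y_j .$$
This gives (3.7) with
$$Y=|Z_0(V)|\mathbf 1_\Omega+9\sum_{j=1}^{\max(\hat\jmath,\,k+2m)+m}y_j .$$

For (3.8), use the same bound for $j\le i$. For $i<j\le i'$ the test based on $\Psi^0$ does not reject, so $|d_j|\le(2t_j+\lambda_j)v_j+y_j$. Now (3.8) follows because $\lambda_j\le C\sqrt j$, and $t_j\le C\sqrt j$ for $j>m$.

It remains to bound $Y$. Note that $v_j\le C\sigma_j$ and $v_0(V)\le C\sigma_0$. By (3.5), the first term of $Y$ has $q$-norm at most $C\sigma_0$. By (3.5) and the Cauchy–Schwarz inequality,
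$$(E_fy_j^q)^{1/q}\le Cv_je^{-\lambda_j^2/(64q)}\le C\sigma_je^{-4(j\wedge m)}.$$
The sum of these bounds over $j\le k+3m$ is at most $C(\sigma_0+e^{-m}\sigma_k)$.

Further terms occur only if $\hat\jmath=j$ for some $j>k+2m$. For such $j$ and $\Psi\in\mathcal K_n$, the functions $\Psi_{h_j}$ and $V_{h_k}*f$ have disjoint spectra. Also $\|\Psi\|_1\le CG^2$ and $v_j(\Psi)\ge\Lambda^{-2}G^{-1/2}e^m\sigma_k$. Hence
$$|E_fT_j(\Psi)|\le CG^2\Lambda\sigma_k\le v_j(\Psi)/\Lambda .$$
Since $t_j^2\le C\Lambda$, (3.5) gives $P_f(\Omega,\ \hat\jmath=j)\le CG^5e^{-t_j^2/2}$. On this event the sum in $Y$ is at most $C\Lambda\sigma_{j+m}$. The total contribution to the $q$-th moment is therefore at most
$$C\sum_{j\le J}\Lambda^q\sigma_0^qe^{q(j+m)/2}\,G^5e^{-q(j+2m)/2}\le C\Lambda^{q+1}G^5e^{-qm/2}\sigma_0^q\le\sigma_0^q .\qquad\square$$

**Lemma 3.6** *Under Assumption (C), the maximizer $x_n$ in (2.2) is positive, $x_n^2=\log\Lambda+O(1)$, and (2.3) holds.*

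**Proof.** The function in (2.2) is strictly log-concave, and its maximizer solves $(\tau-x)\Phi'(x)/\Phi(x)=rq$. The left side exceeds $rq$ at $x=0$ and is smaller than $rq$ at $x=2\sqrt{\log\tau}$. So $x_n$ lies between these points, and $\Phi'(x_n)\asymp1/\tau$. As $\tau^2\asymp\Lambda$, this gives $x_n^2=\log\Lambda+O(1)$. Finally $\tau(1-\Phi(x_n))\le\tau\Phi'(x_n)/x_n\le C/x_n$, which yields (2.3). □

### 3.2 Proof of the upper bounds

**Proof of Theorem 2.1.** Put $x=\tau^2/q$ and $h=((1+x)/n)^{1/(2s+1)}$, so that $h_0e^{-x}\le h\le h_0$. Define $k$ by $h_k\le h<eh_k$. Then $0\le k\le x+1$ and $k\le J$.

By Lemma 3.1 we may take $F$ constant. Then $\sqrt{1+x}\,\sigma_k\asymp h^s$, and
$$\|f-V_{h_j}*f\|_\infty\le Ch^se^{-s_1(j-k)}\qquad(j\ge k).$$
So Lemma 3.5 applies, and
$$\sum_{j\le k}\sqrt j\,v_j+\sum_{j>k}|d_j|\le Ch^s .$$
Use (3.7) for $i\ge k$, and (3.8) with $i'=k$ for $i<k$. On $\Omega$, every $S_i$ in (2.6) is then within $Ch^s+Y$ of $f(0)$. This proves the first claim.

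For $f\in\mathcal B_n$, take $F=G$ and $k=b$. Then $V_{h_j}*f=f$ for $j\ge k$. The same argument bounds the risk by $C\sqrt b\,\sigma_b=C\sqrt b\,G\varphi_n\le G^2\varphi_n$. □

**Proof of Theorem 2.3(i).** Define $h$ by $\ell h^s=\tau\sqrt{a/(nh)}$, and $k$ by $h_k\le h<eh_k$. Put $\Pi=A\ell h^s$ and $\psi=\psi_n(a,\ell)$. Then
$$\psi=\Pi(\mu_n/\tau)^r=\Pi\big(1-O(\sqrt{\log\Lambda}/\tau)\big),\qquad k=\tau^2/q+O(\log\Lambda).\tag{3.9}$$
In particular $k$ and $J-k$ are at least $c\Lambda$.

Lemma 3.5 applies with $F$ constant, since $\|f-V_{h_k}*f\|_\infty\le C\Pi\le C\tau\sigma_k$. From $\sigma_k\le C\sqrt\Lambda\,\Pi$ we get
$$(E_fY^q)^{1/q}\le\Pi/\Lambda,\qquad\sum_{j\le k-b}\sqrt j\,v_j\le\Pi/\Lambda .\tag{3.10}$$
For $j\ge k-b$ we have $h_j\le n^{-c}$. By Lemmas 3.1 and 3.3(a), for these $j$ and all $\Psi\in\mathcal K_n$,
$$nh_jv_j(\Psi)^2=\int\Psi(x)^2f(h_jx)\,dx+\Lambda^{-4}\le a\big(\|\Psi\|_2^2+2\Lambda^{-2}\big).\tag{3.11}$$
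Together with Lemma 3.1, this gives
$$v_j\le C\frac\Pi\tau e^{(j-k)/2}\quad(j\ge k-b),\qquad|B_j|\le C\Pi e^{-s(j-k)}\quad(j\ge k).\tag{3.12}$$

*Step 1: three ranges of scales.* Split the sum in (3.7) at $k+\lceil\frac12\log\Lambda\rceil$. By (3.10), (3.12) and $\lambda_j\le C\sqrt{j\wedge m}$,
$$\sum_j\min(|d_j|,\lambda_jv_j)\le C\Pi\big(\Lambda^{-1/8}+\Lambda^{-s/2}\big).$$
Write $B=|B_{k-b}|$. On $\Omega$, for $\hat\jmath\le i\le\hat\jmath+m$, we obtain
$$|S_i-f(0)|\le Y+\begin{cases}B+C\Pi/\Lambda,&i\le k-b,\\ C\Pi,&k-b<i\le k+b,\\ C\Pi\Lambda^{-c},&i>k+b.\end{cases}$$
The first line is (3.8) with $i'=k-b$. The second is (3.8) with $i'=k$ if $i\le k$, and (3.7) otherwise. The third is (3.7).

*Step 2: the effect of averaging.* Let $W_1,W_2,W_3$ be the total weights of the three ranges in (2.6). The middle range has $2b$ consecutive indices. Summing the geometric series from the first of them that occurs in (2.6), if any, gives
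$$W_2\le(1-z^{2b})\Big(W_2+W_3+\frac{z^{m+1}}{1-z^{m+1}}\Big)\le\frac{2b}{\sqrt m}(1-W_1)+2e^{-\sqrt m}.$$
Hence, with $\varepsilon=\Lambda^{-c}$ for a small $c>0$, on $\Omega$,
$$|f_n^*-f(0)|\le W_1B+(1-W_1)\varepsilon\psi+C\Pi/\Lambda+Y .$$
Moreover $W_1=0$ if $\hat\jmath\ge k$. Put $\varpi=P_f(\Omega,\ \hat\jmath<k)$ and $y=\max(1,B/\psi)^q$. Then
$$R_n(f_n^*,f)\le\psi\big[\varpi y+(1-\varpi)\varepsilon^q\big]^{1/q}+C\Pi/\Lambda .\tag{3.13}$$
We must show that the bracket is at most $1+C\Lambda^{-1/2-c}$. This is clear if $y=1$, so assume $B>\psi$.

*Step 3: the probability of missing the bias.* Take $\Psi$ from Lemma 3.3(b), with $\eta=h/h_k$ and bandwidth $h_k$. Write $T,Z,v$ for $T_k(\Psi),Z_k(\Psi),v_k(\Psi)$. With $\Pi_1=\Pi(1+1/\Lambda)$, that lemma and (3.11) give
$$|B_{k-b}-E_fT|\le(1-r)\Pi_1,\qquad v\le\bar v:=r\Pi_1/\tau .$$
Define $\mu$ by $B=\Pi_1(1-r+r\mu/\tau)$. Then $|E_fT|\ge\mu\bar v$. By (3.9) and $B>\psi$, we have $\mu\ge\tau-\log\Lambda$.

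On $\Omega\cap\{\hat\jmath<k\}$ we have $|T|\le t'v$, where
$$t'=t_k(1+1/\Lambda)=\tau+O(\Lambda^{-1/4}).$$
With $\pm$ the sign of $E_fT$, this event implies
$$\pm Z\le t'v-\mu\bar v\le(t'-\mu)v .\tag{3.14}$$

Suppose first that $\mu>\tau+\log\Lambda$. By (3.5) and the definition of $\Omega$, $\varpi\le3e^{-(\mu-t')^2/2}$. Since $y\le(2\mu/\tau)^q$, we get $\varpi y=o(1)$.

Suppose next that $|\mu-\tau|\le\log\Lambda$ and $v<\bar v/4$. Then (3.14) gives $\pm Z\le-\tau v$, and again $\varpi y=o(1)$. In these two cases the bracket in (3.13) is less than $1$.

Finally, let $|\mu-\tau|\le\log\Lambda$ and $v\ge\bar v/4$. Then $|E_fT|\le C\tau v$ and $v^2\ge c\Lambda^{-2}/(nh_k)$, so
$$0\le v^2-\operatorname{Var}T=\frac{(E_fT)^2}n+\frac{\Lambda^{-4}}{nh_k}\le\frac{Cv^2}{\Lambda^2}.$$
By (3.6), the Berry–Esseen theorem applies to $Z$ with error $O(\zeta)$. Thus, with $\mu'=\mu+\tau-t'$,
$$\varpi\le\Phi(\tau-\mu')+C/\Lambda .$$
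Also $1-r+r\mu/\tau=(\mu/\tau)^r(1+O(\Lambda^{-1}\log^2\Lambda))$. By (3.9),
$$y=(\mu'/\mu_n)^{rq}\big(1+O(\Lambda^{-3/4})\big)=1+O(\Lambda^{-1/2}\log\Lambda).$$
The definition (2.2) gives $(\mu')^{rq}\Phi(\tau-\mu')\le\mu_n^{rq}$, so $\varpi y\le1+C\Lambda^{-3/4}$. Consequently
$$\varpi y+(1-\varpi)\varepsilon^q=\varpi y\Big(1-\frac{\varepsilon^q}y\Big)+\varepsilon^q\le1+C\Lambda^{-3/4}+\varepsilon^q\Big(1-\frac1y\Big)\le1+C\Lambda^{-1/2-c}.\qquad\square$$

## 4 Lower bound

We first turn the extremal function $g^*$ into a perturbation suitable for densities.

**Lemma 4.1** *For $\theta$ in a compact set, there is a real function $\gamma$, supported in $[-G^2,G^2]$, such that $\int\gamma=0$, $\|\gamma\|_\infty\le C$, and*
$$\gamma(0)=A+O(G^{-c}),\qquad\|\gamma\|_2=1+O(G^{-c}),\qquad\rho(\gamma)\le1+CG^{-c}.$$

**Proof.** Let $\chi\ge0$ now be smooth, even and supported in $[-1,1]$, with $\chi(0)=1$ and $\mathcal F\chi\ge0$. A normalized self-convolution has these properties. Then $\chi\le1$, and $\nu=\mathcal F\chi/2\pi$ is a rapidly decreasing probability density.

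Put $\gamma^1=g^*\chi(\cdot/G)$. Clearly $\gamma^1(0)=A$ and $\|\gamma^1\|_2\le1$.

For $H=W$, the derivatives of $g^*$ of order less than $\beta$ are bounded, by (3.3). Leibniz' rule gives $\rho(\gamma^1)\le1+CG^{-1/p'}$.

For $H=M$, Minkowski's inequality gives
$$\rho(\gamma^1)\le\int\nu(y)\,\big\||t+y/G|^\beta\mathcal Fg^*(t)\big\|_p\,dy\le1+CG^{-c}.$$
Here we used $\|\mathcal Fg^*\|_p\le C$, which follows from $|\mathcal Fg^*|\le1/(rA)$ and $\rho(g^*)\le1$, together with
$$|t+x|^\beta\le|t|^\beta+C(|x|^{\beta\wedge1}+|x|^\beta)(1+|t|^\beta).$$

Since $|\int\gamma^1|\le C\sqrt G$, we can make the integral zero by subtracting a multiple of $\chi(\cdot/G^2)$ with coefficient $O(G^{-3/2})$. The correction is $O(G^{-1/2})$ in supremum norm, in $\mathbb L_2$ norm and in $\rho$. The lower bound on $\|\gamma\|_2$ follows from (2.1). □

**Proof of Theorem 2.3(ii).** For $H=M$ we have $\ell_n(f_0)=0$. For $H=W$, the identity $f_0=V_{1/G}*f_0$ gives $\|f_0^{(\beta)}\|_\infty\le CG^{1/p}$, so $\ell_n(f_0)\le CG^{-1/p}$.

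If $N>\tau^2/(12q)$, the claim is trivial with $f_1=f_0$ and $C$ large. Otherwise put
$$\tau_1=\sqrt{\tau^2-6qN},\qquad\mu=\tau_1-x_n,\qquad\ell_1=\ell(1-1/\Lambda).$$
Then $\mu\asymp\tau$ and $\mu\ge(\tau-x_n)(1-CN/\Lambda)$. Define $h$ and $f_1$ by
$$\ell_1h^{s+1/2}\|\gamma\|_2=\mu\sqrt{a/n},\qquad f_1=f_0+\ell_1h^s\gamma(\cdot/h).$$

*Step 1: $f_1$ belongs to the class.* We have $h\le n^{-c}$, $\|f_1-f_0\|_\infty\le n^{-c}$ and $\|f_0'\|_\infty\le G^2$. So $f_0=a(1+O(n^{-c}))$ on the support of $f_1-f_0$, and $f_1$ is a density. Next,
$$\ell_n(f_1)\le\ell_n(f_0)+\ell_1\rho(\gamma)\le\ell\big(1-1/(2\Lambda)\big).$$
The $\mathbb L_p$ norm of $\mathcal D(f_1-f_0)$ outside $I_n$ is zero for $H=W$. For $H=M$ it is at most $CG^{\beta+1}h^{s+1}\|\gamma\|_1\le n^{-c}$. Hence
$$\rho(f_1)^p\le(\rho(f_0)+n^{-c})^p+\ell^p\big(1-1/(2\Lambda)\big)\le L^p .$$

*Step 2: the likelihood ratio.* Let $\xi=(f_1-f_0)/f_0$, with $\xi=0$ where $f_1=f_0$. Then
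$$\|\xi\|_\infty\le n^{-c},\qquad\int\xi f_0=0,\qquad n\int\xi^2f_0=\mu^2(1+O(n^{-c})).$$
Let $\mathcal L=\sum_i\log(1+\xi(X_i))$. By Taylor's formula, under $P_{f_1}$ its mean is $\frac12\mu^2(1+O(n^{-c}))$ and its variance is $\mu^2(1+O(n^{-c}))$. Its summands are $O(n^{-c})$. The Berry–Esseen theorem gives
$$P_{f_1}\big(\mathcal L\le\tau_1^2/2\big)\ge\Phi\Big(\frac{\tau_1^2-\mu^2}{2\mu}\Big)-Cn^{-c}\ge\Phi(x_n)-Cn^{-c},\tag{4.1}$$
because $\tau_1^2-\mu^2\ge2\mu(\tau_1-\mu)$.

*Step 3: change of measure.* By Lemma 4.1,
$$\delta:=f_1(0)-f_0(0)\ge A\ell^{1-r}\big(\mu\sqrt{a/n}\big)^r(1-2/\Lambda)\ge c\Lambda^{-1}n^{-r/2}.$$
Let $E=\{|\hat f-f_0(0)|>\delta/\Lambda\}$. Since $(n^{r/2}\varphi_n)^q=e^{-\tau^2/2}$, the hypothesis and Markov's inequality give
$$P_{f_0}(E)\le(C\Lambda^2e^N)^qe^{-\tau^2/2}\le e^{-qN-\tau_1^2/2}.$$
Therefore $P_{f_1}(E,\ \mathcal L\le\tau_1^2/2)\le e^{-qN}$. With (4.1), this gives $P_{f_1}(E^c)\ge\Phi(x_n)-1/\Lambda$.

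On $E^c$ we have $|\hat f-f_1(0)|\ge\delta(1-1/\Lambda)$. Hence
$$R_n(\hat f,f_1)\ge A\ell^{1-r}(a/n)^{r/2}(\tau-x_n)^r\Phi(x_n)^{1/q}(1-CN/\Lambda)=\psi_n(a,\ell)(1-CN/\Lambda).\qquad\square$$

## 5 Adaptive risk

A density in $H(\beta,p,L)$ uses part of its seminorm to reach the height $f(0)$, and only the rest can produce bias. The constant (2.4) comes from the least favourable division. Put
$$a(\ell)=A_+(L^p-\ell^p)^{\frac1{p(s+1)}},\qquad Q=\max_{0\le\ell\le L}a(\ell)^s\ell .$$
The maximum is attained at $\ell_*=L(1-r/2)^{1/p}$. Since $r/2=s(1-r)$, we have
$$\psi_n(a,\ell)=A(a^s\ell)^{1-r}(\mu_n/\sqrt n)^r,\qquad\psi_n(a(\ell_*),\ell_*)=\psi_n^*.\tag{5.1}$$
Fix a Schwartz probability density $\phi$ with $\phi(0)>0$ and $\mathcal F\phi$ supported in $[-1,1]$.

**Proof of Theorem 2.2.** Let $f\in H(\beta,p,L)$ and $f_0=f*\phi_{1/G}$. Then $f_0\in\mathcal B_n$ and $\rho(f_0)\le\rho(f)$. By Lemma 3.1, $|f_0(0)-f(0)|\le CG^{-c}$. We claim that
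$$\rho(f_0)\le\big(L^p-\ell_n(f)^p\big)^{1/p}+CG^{-c}.$$
For $H=M$, this follows from $|\mathcal Df_0|\le\mathbf 1_{I_n^c}|\mathcal Df|$. For $H=W$, split $f^{(\beta)}$ over $I_n^c$ and $I_n$, and apply Young's inequality to each part. The second part contributes at most
$$\|\mathbf 1_{I_n}f^{(\beta)}\|_1\|\phi_{1/G}\|_p\le CG^{-2/p'}G^{1/p'}.$$
This proves the claim. Applying (2.1) to $f_0$, we obtain
$$a:=\max(f(0),\Lambda^{-2})\le a(\ell_n(f))+\Lambda^{-2}.$$

The values of $a$ are uniformly bounded. Choose $\ell_0\le L$ so small that $a^s\ell\le Q$ whenever $\ell\le L$ and $\min(a,\ell)\le\ell_0$. Take $\ell=\max(\ell_n(f),\ell_0)$. If $\min(a,\ell)>\ell_0$, then $\ell=\ell_n(f)$ and $a\le a(\ell)(1+C\Lambda^{-2})$. So in every case $a^s\ell\le Q(1+C\Lambda^{-2})$. Theorem 2.3(i) and (5.1) give
$$R_n\big(f_n^*,H(\beta,p,L)\big)\le\psi_n^*(1+C\Lambda^{-1/2-c}).$$

For the converse, choose a density $f$ with $\rho(f)^p\le L^p-\ell_*^p$ and $f(0)\ge a(\ell_*)(1-1/\Lambda)$. Then $f_0=f*\phi_{1/G}$ satisfies the hypotheses of Theorem 2.3(ii) with $\ell=\ell_*$, and $f_0(0)\ge a(\ell_*)(1-2/\Lambda)$. This proves (2.7).

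Taking $N=m$ bounds the infimum over $\mathcal A_n$ from below by $\psi_n^*(1-C\Lambda^{-3/4})$. Since $f_n^*\in\mathcal A_n$ by Theorem 2.1, the proof is complete. □

**Proof of Corollary 2.4.** (i) The upper bound is Theorem 2.3(i) with $\ell=L$.

For the lower bound, note that $\rho(\phi)\le2$ for every parameter. This is immediate for $H=M$. For $H=W$ it follows from Bernstein's inequality for band-limited functions, which gives $\|\phi^{(\beta)}\|_p\le\|\phi\|_p\le1$.

Hence $f_0=\phi_\Lambda$ has all its seminorms at most $2/\Lambda$, and it belongs to $H'(\beta',p',L)$. Also $f_0\in\mathcal B_n$ and $f_0(0)=\phi(0)/\Lambda$. Apply Theorem 2.3(ii) with $\ell=L-2/\Lambda$ and $N=m$, and use $f_1(0)=f_0(0)(1+O(n^{-c}))$.

(ii) Fix $\varepsilon\in(0,1)$. Convolving a nearly extremal density with $\phi_h$, for a small fixed $h$, gives a fixed band-limited density $f_0$ with
$$\rho(f_0)^p\le L^p-\ell_*^p,\qquad f_0(0)\ge(1-\varepsilon)a(\ell_*).$$
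By hypothesis, Theorem 2.3(ii) applies to $f_0$ and $\ell_*$ with some $N=o(\Lambda)$. The lower limit is therefore at least $(1-\varepsilon)^{r/2}$. Let $\varepsilon\to0$. □
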